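# Latent Volatility Connectedness: What Do Daily Highs, Lows and Closes Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility connectedness is usually computed from daily range-based proxies. The errors of these proxies are cross-correlated when returns are, and can by themselves produce a high-frequency common component. We ask what daily data reveal about the latent volatilities. Log prices are Brownian within a common session, with an exogenous drift and covariance matrix that may change arbitrarily from day to day. We prove that, for any number of assets, daily highs, lows and closes identify the law of the entire drift and covariance process. This requires bounded parameters, uniformly nonsingular covariances, and at most one atom of each correlation in a fixed countable set. Returns alone do not identify this law. With zero drift, every pair of assets is identified without these conditions, and a closed-form statistic is exactly unbiased for the product of two log volatilities. Under strong factors, summable VAR dynamics and tail conditions, this statistic yields convergence rates for the common, idiosyncratic and frequency-band connectedness of the latent volatilities.

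## 1. Introduction

A supervisor who sees bank volatilities rise together needs to know whether the banks were hit by one shock or are passing shocks to each other. The variance decompositions of Diebold and Yilmaz (2014), applied to global banks by Demirer et al. (2018), measure the total comovement. Krampe and Margaritella (2024) split this system-wide connectedness (SWC) into common and idiosyncratic parts, and then by frequency. They find that the common part is concentrated at high frequencies and surges in crises, whereas the idiosyncratic part is persistent.

Volatility is not observed, however. The two studies of global banks replace it by the estimator of Garman and Klass (1980), computed from each bank's daily open, high, low and close. We call these four prices a *bar*. As Barigozzi and Hallin (2015) note, such proxies are generally treated as if they were the volatilities themselves.

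*Why does this matter for the decomposition?* The error of a proxy depends on the shape of the day's price path. Banks with correlated returns have similar paths, so their errors share a factor. That factor is white noise and strengthens with return correlation. A market with constant volatilities can therefore display high-frequency common connectedness of any size between zero and one (Proposition 1).

A constant correlation could be estimated and its effect removed. The difficulty is that correlations move too, possibly together with volatilities. Each day then brings $N(N+3)/2$ new latent drifts and covariances, but only $3N$ observations relative to the open. If only returns are used, a market with no volatility connectedness can be observationally identical to one with SWC arbitrarily close to one.

*What do the bars identify?* We assume throughout that log prices are Brownian within a common session, with exogenous parameters that are constant during each day. We obtain three results.

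1. For every $N$, the law of the bars determines the joint law of all daily drifts, volatilities and correlations, across assets and days (Theorem 1). The parameters must lie in a compact set of nonsingular covariances and drifts, and each correlation may have at most one atom among the cosines of rational multiples of $\pi$. No dynamic model, stationarity, factor structure or sparsity is imposed.
2. With zero drift, the law of the covariance process of each pair is identified without compactness or restrictions on atoms (Theorem 2). An extension of Sheppard's quadrant formula gives a one-day statistic that is exactly unbiased for $\log\sigma_i\log\sigma_j$, whatever the day's correlation (Theorem 3).
3. With zero drift, a strong-factor model with summable VAR dynamics, and tail conditions, latent common and idiosyncratic connectedness can be estimated from $T$ bars. The error is of order $\sqrt{\log(NT)/T}+1/N$, plus the autocovariance error that would remain if volatility were observed. Frequency bands cost a further factor $\log T$ (Theorem 4).

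*Why can so few observations identify so much?* Two stocks both stay below given levels when a planar Brownian motion stays in a wedge, whose angle is set by their correlation. At the edge of that wedge, the joint law of all highs and closes has a branch singularity. We show that, outside a countable set of angles, singularities from different angles cannot cancel. Any linear relation among these laws therefore holds separately for each value of the correlation. This separation loses none of the data, so it can be repeated for all $N(N-1)/2$ pairs.

The closest earlier work is as follows. Harvey, Ruiz and Shephard (1994) compute the correlation of the errors in log squared returns when return correlation is constant. Alizadeh, Brandt and Diebold (2002) estimate parametric stochastic volatility models from daily ranges. Brandt and Diebold (2006) recover covariances from the ranges of cross rates, which are not available for equities. Rogers and Zhou (2008), building on Rogers and Shepp (2006), use the bars of two assets to estimate a constant correlation. Their statistic is unbiased at correlations $-1$, $0$ and $1$.

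A second line of work uses intraday data. Simsek (2026) estimates spot covariances from intraday bars. Kalnina and Tewou (2024) and Song (2026) study dependence among latent volatilities with high-frequency prices. Our setting differs from both lines: there is one bar per asset and day, and the covariance matrix may be new every day. To our knowledge, neither identification nor unbiased estimation of log-volatility cross moments was available in this setting.

The wedge heat kernel that we use is classical (Iyengar, 1985), as are expansions at corners and edges (Kondrat'ev, 1967). Deconvolving scale mixtures and ordering mixture components by their asymptotics go back to Teicher (1961, 1963). The main new step is the separation argument of Lemma 2.

## 2. Price model, connectedness measures and estimation strategy

Let $X_t(s)\in\mathbb R^N$, $s\in[0,1]$, be the log prices on day $t$, measured from the open:

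$$X_t(s)=m_ts+\Sigma_t^{1/2}W_t(s).\tag{1}$$

We observe the coordinatewise high $U_t=\max_sX_t(s)$, the low $L_t=\min_sX_t(s)$ and the return $Y_t=X_t(1)$. The latent state is $\eta_t=(m_t,\Sigma_t)$, with volatilities $\sigma_{it}$ and correlation matrix $R_t=(\rho_{ij,t})$.

Our target is the connectedness of $x_{it}=\log\sigma_{it}$. We apply the model of Krampe and Margaritella (2024) to these latent series:

$$x_t=\mathbb Ex_t+\chi_t+\xi_t,\qquad \chi_t=\Lambda f_t,\qquad \xi_t=\sum_{s=1}^pB^{(s)}\xi_{t-s}+v_t.\tag{2}$$

The $r$ factors follow a stable VAR($p$) and are uncorrelated with $\xi$ at all lags. We normalize their innovation covariance to $I_r$, which is immaterial when $r=1$. Put $\Omega=\operatorname{Var}(v_t)$, and let $\Psi_f^{(h)}$ and $\Psi_\xi^{(h)}$ be the moving average coefficients. The generalized impulse responses are

$$\phi_i(h)=\Psi_f^{(h)\top}\Lambda_i,\qquad \psi_{ij}(h)=(\Psi_\xi^{(h)}\Omega)_{ij}/\Omega_{jj}^{1/2}.$$

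With $M_i^H=\sum_{h<H}|\phi_i(h)|^2$ and $A_{ij}^H=\sum_{h<H}\psi_{ij}(h)^2$, the two parts of SWC at horizon $H$ are

$$C^H_{Mkt}=\frac1N\sum_i\frac{M_i^H}{M_i^H+\sum_jA_{ij}^H},\qquad C^H_{Ids}=\frac1N\sum_i\frac{\sum_{j\ne i}A_{ij}^H}{M_i^H+\sum_jA_{ij}^H}.\tag{3}$$

### 2.1 Estimation

For zero drift, estimation has three steps.

**(I)** Compute $y_{it}=\log|Y_{it}|-\mathbb E\log|Z|$, where $Z$ is standard normal. For $i\ne j$, compute the scale-free statistic

$$S_{ij,t}=\min\left\{\log\frac{U_{it}-Y_{it}}{U_{it}},\ \log\frac{U_{jt}-Y_{jt}}{U_{jt}}\right\}$$

and the correction

$$D_{ij,t}=\frac{\pi^2}8+\mathbf 1\{S_{ij,t}>0\}\left(3\int_0^{S_{ij,t}}u\coth(u/2)\,du-\pi^2\right).\tag{4}$$

Set $D_{ii,t}=\pi^2/8$.

**(II)** Estimate the latent autocovariance $\Gamma(h)=\operatorname{Cov}(x_{t+h},x_t)$ by

$$\hat\Gamma(h)=\frac1{T-h}\sum_{t=1}^{T-h}y_{t+h}y_t^\top-\bar y\bar y^\top-\frac{\mathbf 1\{h=0\}}T\sum_{t=1}^TD_t.\tag{5}$$

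**(III)** Fit (2) to these autocovariances by minimum distance, as specified in Section 5.3, and evaluate (3).

## 3. Spectral connectedness

For a Borel set of frequencies $d\subset[-\pi,\pi]$, put

$$M_i^d=\frac1{2\pi}\int_d\Big|\sum_{h\ge0}\phi_i(h)e^{-\mathrm ih\omega}\Big|^2d\omega,\qquad A_{ij}^d=\frac1{2\pi}\int_d\Big|\sum_{h\ge0}\psi_{ij}(h)e^{-\mathrm ih\omega}\Big|^2d\omega.$$

Following Baruník and Křehlík (2018), define $C^d_{Mkt}$ and $C^d_{Ids}$ by placing these quantities in the numerators of (3) and setting $H=\infty$ in the denominators. Both are estimated from the model fitted in step (III).

## 4. What proxies and returns cannot tell

Consider a proxy $\log g(U_{it},L_{it},Y_{it})$, where $g$ is positively homogeneous of degree one. Suppose that it has finite, positive variance for standard Brownian motion. The log range and the log Garman–Klass standard deviation are examples.

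**Proposition 1.** *Let prices follow (1) with zero drift and with $W_t$ as in Assumption 1 below.*

*(i) Suppose that all volatilities are constant and all correlations equal $\rho\in(0,1)$. Then the proxies satisfy (2) with one factor, and*

$$C^H_{Mkt}=c(\rho),\qquad C^d_{Mkt}=c(\rho)\,|d|/2\pi,$$

*where $c$ is continuous and strictly increasing, $c(0)=0$ and $c(1)=1$.*

*(ii) For every $c\in(0,1)$ there are two i.i.d. covariance processes that give the same law to the whole panel of returns. Their latent log volatilities have $C^H_{Mkt}=c$ in the first case and zero SWC in the second.*

In (i), 90% of the common connectedness lies at periods shorter than 20 days. If the constant volatilities are replaced by independent persistent ones, the common component is unchanged and all persistence is idiosyncratic. This is the qualitative pattern reported for global banks. It does not show that the empirical finding is spurious, but it shows that the pattern alone is not evidence of common volatility shocks.

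## 5. Technical Details

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. Inequalities between vectors are coordinatewise. The letter $K$ denotes constants that may change between lines. To a correlation $\rho$ we associate

$$\theta=\arccos(-\rho)\in(0,\pi),\qquad \nu=\pi/\theta>1.$$

The number $\nu$ is rational exactly when $\rho$ lies in the countable set $\mathcal E=\{\cos\pi q:q\in\mathbb Q\cap(0,1)\}$.

### 5.1 Details on identification

**Assumption 1** (*Prices*). Equation (1) holds and each $\Sigma_t$ is positive definite. The $W_t$ are independent standard Brownian motions, independent of the sequence $(\eta_t)$.

**Assumption 2** (*Latent states*).
(i) Every $\eta_t$ lies in a compact set $\mathcal K$ of pairs $(m,\Sigma)$ with $\Sigma$ positive definite.
(ii) For all $i<j$ and $t$, the law of $\rho_{ij,t}$ has at most one atom in $\mathcal E$.

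Part (ii) concerns one-dimensional marginals only. It allows continuously distributed correlations, constant correlations, and any atoms outside $\mathcal E$.

Let $P_\eta$ be the law of one day given $\eta$, and let $\mathcal O=(0,\infty)^N$. Write $p_\eta(a,b)$ for the time-one transition density of $a-X$, killed on leaving $\mathcal O$. Then

$$P_\eta(U<a,\ Y\in dy)=p_\eta(a,a-y)\,dy.\tag{6}$$

With $\theta$ and $\nu$ associated with $\rho_{12}$, define

$$z_\eta(a)=\frac{a_1/\sigma_1+e^{\mathrm i\theta}a_2/\sigma_2}{\sin\theta}.$$

At zero drift, this map turns the first two prices into standard planar Brownian motion. It sends the positive quadrant to the wedge $0<\arg z<\theta$.

**Lemma 1.** *Fix $\mathcal K$ and $b\in\mathcal O$.*

*(i) There are a complex ball around $a^\circ=(0,0,1,\dots,1)$ and functions $g_{n,\eta}$, holomorphic and bounded by $K^n$ on it, such that for all $\eta\in\mathcal K$ and all $a\in\mathcal O$ in the ball,*

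$$p_\eta(a,b)=\sum_{n\ge1}\operatorname{Im}\big(z_\eta(a)^{n\nu}\big)\,g_{n,\eta}(a).$$

*(ii) Every point of $\mathcal O$ has a complex neighborhood to which the functions $p_\eta(\cdot,b)$, $\eta\in\mathcal K$, extend holomorphically with a common bound.*

*(iii) The quantity $\epsilon^{-\nu}P_\eta(U_1<\epsilon,U_2<\epsilon)$ is bounded over $\eta\in\mathcal K$ and $\epsilon\in(0,1)$, and has a positive limit as $\epsilon\downarrow0$.*

Call a finite signed measure $\mu$ on the states *null* if $\int P_\eta((U,Y)\in\cdot)\,d\mu=0$. The difference of two observationally equivalent one-day laws is null.

**Lemma 2** (*Separation*). *If $\mu$ is null and carried by $\mathcal K$, then $\mathbf 1_A(\rho_{ij})\mu$ is null for every $i<j$ and every Borel set $A$ disjoint from $\mathcal E$.*

The conclusion has the same form as the hypothesis, so the lemma can be applied to one pair after another. This gives the main result.

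**Theorem 1.** *Let $N\ge2$ and $T\ge1$. Let two models satisfy Assumptions 1 and 2(i), and let one of them satisfy Assumption 2(ii). If they give the same law to $(U_t,L_t,Y_t)_{t\le T}$, they give the same law to $(m_t,\Sigma_t)_{t\le T}$.*

Every functional of the latent law is thus identified. This includes connectedness of volatilities in logs or levels, connectedness in the tails, and connectedness among the correlations themselves.

**Theorem 2.** *Let two models satisfy Assumption 1 with zero drift. If they give the same law to $(U_{it},Y_{it},U_{jt},Y_{jt})_{t\le T}$, they give the same law to $(\sigma_{it},\sigma_{jt},\rho_{ij,t})_{t\le T}$.*

Theorem 2 covers unbounded specifications such as log-normal and Wishart models. It suffices for measures that depend only on the autocovariances of volatility.

**Remark 1.** Theorem 1 is false for returns alone. The operator $4\partial_{\Sigma_{11}}\partial_{\Sigma_{22}}-\partial^2_{\Sigma_{12}}$ annihilates $\exp(-u^\top\Sigma u/2)$ for every $u$. Apply it to a smooth bump supported where a continuous density of $\Sigma$ is positive, and add a small multiple of the result to that density. By integration by parts, the law of $Y$ is unchanged.

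### 5.2 Details on the autocovariance estimator

**Lemma 3.** *With zero drift, for all volatilities, all $\rho_{ij}\in(-1,1)$ and all $u>0$,*

$$P_\eta(S_{ij}>u)=\frac{\tanh(u/2)}{e^{\pi u/\theta}-1}.\tag{7}$$

*Consequently $P_\eta(S_{ij}>0)=\theta/2\pi$ and, for every integer $k\ge2$,*

$$\mathbb E_\eta\int_0^{\max(S_{ij},0)}u^{k-1}\coth(u/2)\,du=(k-1)!\,\zeta(k)\,(\theta/\pi)^k,\tag{8}$$

*where $\zeta$ is the Riemann zeta function.*

The limit $u\downarrow0$ is Sheppard's formula for the probability of two negative returns. The signs of the returns thus give an unbiased estimator of $\theta$, and the highs give one for every power of $\theta$.

Let $\tilde\Gamma(h)$ be the infeasible sample autocovariance, obtained from (5) by using $x_t$ in place of $y_t$ and omitting $D_t$.

**Assumption 3** (*Tails and dimension*). As $T\to\infty$, we have $\max_iT^{-1}\sum_tx_{it}^2=O_P(1)$, $\max_{i,t}|x_{it}|=O_P(\log NT)$ and $\log^5(NT)=O(T)$.

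**Theorem 3.** *Under Assumption 1 with zero drift, for all $i,j,s,t$,*

$$\mathbb E\big[y_{is}y_{jt}-\mathbf 1\{s=t\}D_{ij,t}\ \big|\ \eta_1,\dots,\eta_T\big]=\log\sigma_{is}\,\log\sigma_{jt}.\tag{9}$$

*If Assumption 3 also holds, each fixed entry of $\hat\Gamma(h)-\tilde\Gamma(h)$ is $O_P(T^{-1/2})$, and*

$$\max_{0\le h\le T/2}\|\hat\Gamma(h)-\tilde\Gamma(h)\|_{\max}=O_P\Big(\sqrt{\log(NT)/T}\Big).$$

No stationarity is needed, so the theorem applies to windows that contain a crisis.

**Remark 2.** We use $\log|Y|$ because its error covariance is a quadratic in $\theta$. Range-based proxies are less noisy. Their error covariance is a continuous function of $\theta\in[0,\pi]$, by the expansion in the proof of Proposition 1. Approximating it by a polynomial and using Lemma 3 corrects such a proxy. The remaining bias is at most the uniform approximation error, whatever the correlation process.

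### 5.3 Details on connectedness

**Assumption 4** (*Factors and dynamics*). Model (2) holds with $r,p$ fixed and belongs to the class $\mathcal P$ defined by the following bounds, for given constants $K_0$ and $\varrho\in(0,1)$.

(i) $\max_i|\Lambda_i|\le K_0$. The smallest eigenvalues of $\Lambda^\top\Lambda/N$ and of $\operatorname{Var}(f_t,\dots,f_{t-p+1})$ are at least $1/K_0$.

(ii) $\|\Psi_f^{(h)}\|_\infty$, $\|\Psi_\xi^{(h)}\|_\infty$ and $\|\Psi_\xi^{(h)}\|_1$ are at most $K_0\varrho^h$.

(iii) $\sum_s\|B^{(s)}\|_\infty\le K_0$, $\|\Omega\|_\infty\le K_0$ and $\min_i\Omega_{ii}\ge1/K_0$.

Let $\bar h=\max\{H,\lceil\log T/\log(1/\varrho)\rceil\}$. In step (III), choose a model in $\mathcal P$ whose autocovariances $\Gamma'$ minimize $\max_{0\le h\le\bar h+p}\|\Gamma'(h)-\hat\Gamma(h)\|_{\max}$ to within $1/T$. We make no claim about the cost of this minimization.

**Theorem 4.** *Let Assumptions 1, 3 and 4 hold with zero drift and $H$ fixed. Put*

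$$\delta_{NT}=\max_{0\le h\le\bar h+p}\|\tilde\Gamma(h)-\Gamma(h)\|_{\max}+\sqrt{\frac{\log(NT)}T}+\frac1N.$$

*Then, for $\star\in\{Mkt,Ids\}$,*

$$|\hat C^H_\star-C^H_\star|=O_P(\delta_{NT}),\qquad \sup_d|\hat C^d_\star-C^d_\star|=O_P(\delta_{NT}\log T).$$

The first term of $\delta_{NT}$ would be present even if volatility were observed. For Gaussian $x_t$ with bounded means, the Hanson–Wright inequality shows that it is at most of the order of the second.

**Remark 3.** Bars are unchanged by a continuous time change, so an intraday activity pattern shared by all assets is allowed. The model excludes jumps, discrete trading, feedback from prices to the latent states, and partly overlapping sessions. The last restriction matters for panels spanning several time zones. Theorem 1 rests on analytic continuation and gives no estimation rate for the full law.

## 6. Conclusion

Connectedness computed from daily proxies mixes the comovement of volatilities with the comovement of measurement errors. In the conditionally Brownian model, the same daily bars can separate the two. Under compactness and a condition on atoms, they identify the whole latent covariance process in any dimension. With zero drift, an explicit correction recovers the log-volatility autocovariances and, under Assumptions 3 and 4, the decomposition of connectedness by source and frequency. We do not know whether Assumption 2 can be removed from Theorem 1. How much of the measured crisis surge survives the correction remains an empirical question.

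## References

Alizadeh, S., Brandt, M. W. and Diebold, F. X. (2002). Range-based estimation of stochastic volatility models. *Journal of Finance*, 57, 1047–1091.

Barigozzi, M. and Hallin, M. (2015). Networks, dynamic factors, and the volatility analysis of high-dimensional financial series. arXiv:1510.05118.

Baruník, J. and Křehlík, T. (2018). Measuring the frequency dynamics of financial connectedness and systemic risk. *Journal of Financial Econometrics*, 16, 271–296.

Brandt, M. W. and Diebold, F. X. (2006). A no-arbitrage approach to range-based estimation of return covariances and correlations. *Journal of Business*, 79, 61–74.

Demirer, M., Diebold, F. X., Liu, L. and Yilmaz, K. (2018). Estimating global bank network connectedness. *Journal of Applied Econometrics*, 33, 1–15.

Diebold, F. X. and Yilmaz, K. (2014). On the network topology of variance decompositions. *Journal of Econometrics*, 182, 119–134.

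Garman, M. B. and Klass, M. J. (1980). On the estimation of security price volatilities from historical data. *Journal of Business*, 53, 67–78.

Harvey, A., Ruiz, E. and Shephard, N. (1994). Multivariate stochastic variance models. *Review of Economic Studies*, 61, 247–264.

Iyengar, S. (1985). Hitting lines with two-dimensional Brownian motion. *SIAM Journal on Applied Mathematics*, 45, 983–989.

Kalnina, I. and Tewou, K. (2024). Cross-sectional dependence in idiosyncratic volatility. arXiv:2408.13437.

Kondrat'ev, V. A. (1967). Boundary value problems for elliptic equations in domains with conical or angular points. *Transactions of the Moscow Mathematical Society*, 16, 227–313.

Krampe, J. and Margaritella, L. (2024). Decomposing global bank network connectedness: What is common, idiosyncratic and when? arXiv:2402.02482.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1679–1706.

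Rogers, L. C. G. and Shepp, L. (2006). The correlation of the maxima of correlated Brownian motions. *Journal of Applied Probability*, 43, 880–883.

Rogers, L. C. G. and Zhou, F. (2008). Estimating correlation from high, low, opening and closing prices. *Annals of Applied Probability*, 18, 813–823.

Simsek, Y. (2026). Spot regressions with candlesticks. arXiv:2510.12911.

Song, X. (2026). Network realized GARCH–Itô models: Volatility spillovers with high-frequency identification. arXiv:2609.29515.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics*, 32, 244–248.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1265–1269.

## Appendix A. Proofs

We use two classical formulas. Standard planar Brownian motion killed on leaving the wedge $0<\arg z<\theta$ has transition density (Iyengar, 1985)

$$q_s(z,w)=\frac2{\theta s}e^{-(|z|^2+|w|^2)/2s}\sum_{n\ge1}I_{n\nu}\Big(\frac{|z||w|}s\Big)\sin(n\nu\arg z)\sin(n\nu\arg w).\tag{A.1}$$

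The modified Bessel function satisfies, for $\beta\ge0$ and $u>0$,

$$\int_0^\infty e^{-v\cosh u}I_\beta(v)\,dv=e^{-\beta u}/\sinh u.\tag{A.2}$$

Killed Brownian densities are continuous, are dominated by the free density, and are symmetric at zero drift. By (6), a measure $\mu$ on $\mathcal K$ is therefore null if and only if $\int p_\eta(a,b)\,d\mu=0$ for all $a,b\in\mathcal O$.

### Proof of Proposition 1

(i) Write the standardized path of asset $i$ as $\sqrt\rho\,W^0+\sqrt{1-\rho}\,W^i$, with independent Brownian motions. By homogeneity, the proxy is a constant plus a centered functional $e_i$ of this path. Put $f=\mathbb E[e_i\mid W^0]$ and $\xi_i=e_i-f$. Conditional independence given $W^0$ makes $f,\xi_1,\dots,\xi_N$ uncorrelated, and they are i.i.d. across days.

Let $w_k$ be the variance of the $k$th Wiener chaos component of $e_i$. Mehler's formula gives

$$\operatorname{Var}f=\operatorname{Cov}(e_1,e_2)=\sum_{k\ge1}w_k\rho^k.$$

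The claim follows with $c(\rho)=\sum_kw_k\rho^k/\sum_kw_k$.

(ii) On each day draw independent $G\sim\mathcal N(0,1)$, $V,Z\sim\mathcal N(0,I_N)$ and $\xi\sim\mathcal N(0,s^2I_N)$. Let $Q=\operatorname{diag}(e^{\xi_i})$. The vector $Q(GV+Z)$ is centered Gaussian both given $(G,Q)$ and given $(V,Q)$, with respective covariances

$$\Sigma=(1+G^2)Q^2,\qquad \Sigma'=Q(I_N+VV^\top)Q.$$

These two covariance processes therefore give the same law of returns. In the first, $x_i=\frac12\log(1+G^2)+\xi_i$, and $s$ can be chosen so that $C^H_{Mkt}=c$. In the second, the $x_i=\frac12\log(1+V_i^2)+\xi_i$ are independent, so SWC is zero. ∎

### Proof of Lemma 1

By Girsanov's theorem, a drift multiplies the density by $\exp\{m^\top\Sigma^{-1}(a-b)-m^\top\Sigma^{-1}m/2\}$. This factor is entire in $a$ and locally bounded uniformly on $\mathcal K$. For (i) and (ii) we may thus take $m=0$.

(i) Complete $z_\eta$ to a linear isometry $J$ from $\mathbb R^N$, with inner product $\Sigma^{-1}$, onto $\mathbb R^2\times\mathbb R^{N-2}$. Let $k_s(a,y)$ be the density killed on leaving $\mathcal V=\{a_1>0,a_2>0\}$. In these coordinates it is the product of (A.1), a Gaussian density, and the Jacobian $(\det\Sigma)^{-1/2}$. Put

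$$(z,z')=J(a-a^\circ),\qquad (w,w')=J(y-a^\circ),\qquad \ell=|(w,w')|.$$

Write $I_\beta(v)=(v/2)^\beta j_\beta(v^2)/\Gamma(\beta+1)$. The power series shows that $j_\beta$ is entire and $|j_\beta(v^2)|\le e^{|v|}$. Then $k_s=\sum_n\operatorname{Im}(z_\eta(a)^{n\nu})k_{n,s}$, where, with $\beta=n\nu$,

$$k_{n,s}(a,y)=\frac{c_\eta\sin(\beta\arg w)}{s^{N/2}}\,\frac{(|w|/2s)^\beta}{\Gamma(\beta+1)}\,j_\beta\Big(\frac{|w|^2\,z\cdot z}{s^2}\Big)\exp\Big(-\frac{\ell^2-2z'\cdot w'+z\cdot z+z'\cdot z'}{2s}\Big)$$

and $c_\eta$ is bounded on $\mathcal K$. Treating $z$ as a vector and the dot products as bilinear makes $k_{n,s}$ entire in $a$.

We have $x^\beta/\Gamma(\beta+1)\le e^x$ for $x\ge0$, and we apply this with $x=\delta|w|/2s$. For complex $a$ with $|(z,z')|\le\delta$, it gives

$$|k_{n,s}(a,y)|\le K\delta^{-n\nu}s^{-N/2}\exp\{-(\ell^2-5\delta\ell-\delta^2)/2s\}.\tag{A.3}$$

Let $Z$ be the Brownian motion with covariance $\Sigma$ started at $b$, and let $\tau$ be its exit time from $\mathcal O$. Symmetry and the strong Markov property give

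$$p_\eta(a,b)=k_1(a,b)-\mathbb E\big[k_{1-\tau}(a,Z_\tau);\ \tau<1,\ Z_\tau\in\mathcal V\big].\tag{A.4}$$

On the event in (A.4), some coordinate $j\ge3$ of $Z_\tau$ is zero, so $|Z_\tau-a^\circ|\ge1$. Choose $\delta>0$, uniformly on $\mathcal K$, so that this implies $\ell\ge10\delta$. Then $\ell^2-5\delta\ell-\delta^2\ge49\delta^2$, and (A.3) is at most $K\delta^{-n\nu}$ for all $s\in(0,1]$. At $s=1$ the same bound holds for every $\ell$.

Define $g_{n,\eta}$ by the right side of (A.4) with $k_{n,s}$ in place of $k_s$. It is measurable in $\eta$ and holomorphic in $a$. It is bounded by $K^n$ because $\nu$ is bounded on $\mathcal K$. On a ball where $|(z,z')|\le\delta/2$ the series converges absolutely, so the sum and the expectation can be interchanged.

(ii) Use (A.4) with $\mathcal V=\mathbb R^N$ and the free Gaussian density, centering at the given interior point. That point has positive distance from $\partial\mathcal O$, so the same estimate of the exponential factor gives a common bound.

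(iii) Only the first two assets matter, so take $N=2$ and $p_\eta=k_1$ times the drift factor. Integrate over $b$ at $a=(\epsilon,\epsilon)$. By (A.3), for small $\epsilon$ the integrand is at most $K\epsilon^\nu e^{-\ell^2/2+K\ell}$, uniformly on $\mathcal K$. After division by $\epsilon^\nu$ it converges to the contribution of $n=1$, which is positive. Dominated convergence completes the proof. ∎

### Proof of Lemma 2

Take $(i,j)=(1,2)$. Fix $b\in\mathcal O$ and a real vector $a'\in\mathbb R^{N-2}$ close to $(1,\dots,1)$.

*Step 1: expansion in one scale.* For $\tau>0$ put $a=(\epsilon,\epsilon\tau,a')$ and $\kappa=\sigma_1/\sigma_2$. On $\mathcal K$ we have $0<\kappa_-\le\kappa\le\kappa_+<\infty$, and

$$z_\eta(a)=\epsilon(1+\kappa\tau e^{\mathrm i\theta})/(\sigma_1\sin\theta).$$

Expand $g_{n,\eta}$ in its first two arguments. For small $\epsilon$, Lemma 1(i) gives

$$p_\eta(a,b)=\sum_{n\ge1,\,k\ge0}\epsilon^{n\nu+k}\big(G^+_{\eta,n,k}(\tau)-G^-_{\eta,n,k}(\tau)\big),\qquad G^\pm_{\eta,n,k}(\tau)=(1+\kappa\tau e^{\pm\mathrm i\theta})^{n\nu}Q_{\eta,n,k}(\tau).$$

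Powers take their principal values, and $Q_{\eta,n,k}$ is a polynomial of degree at most $k$. Cauchy's estimates give $|G^\pm_{\eta,n,k}(\tau)|\le\{K(1+|\tau|)\}^{n\nu+k}$. This bound justifies all interchanges below.

*Step 2: separating exponents.* On the triples $(\eta,n,k)$, let $\lambda$ be the finite measure $2^{-n-k}|\mu|(d\eta)$, and put $W=2^{n+k}\,d\mu/d|\mu|$. Disintegrate $\lambda=\int\lambda_\alpha\,\bar\lambda(d\alpha)$ with respect to $\alpha=n\nu+k$. Since $\mu$ is null,

$$\int\epsilon^\alpha F_\alpha(\tau)\,\bar\lambda(d\alpha)=0\quad\text{for all small }\epsilon,\qquad F_\alpha(\tau)=\int(G^+-G^-)(\tau)\,W\,d\lambda_\alpha.$$

By uniqueness of Laplace transforms, $F_\alpha(\tau)=0$ for $\bar\lambda$-almost every $\alpha$. Using rational $\tau$ and continuity, for almost every $\alpha$ this holds for all $\tau>0$.

*Step 3: separating angles.* Fix such an $\alpha$, with $\lambda_\alpha$ carried by $\{n\nu+k=\alpha\}$, and suppose that $\alpha$ is irrational. Since $\nu>1$, only finitely many pairs $(n,k)$ occur, and hence only finitely many angles. Let $F_\theta^\pm$ be the integral of $G^\pm W$ under $\lambda_\alpha$ over the triples with angle $\theta$. Then

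$$\sum_\theta(F_\theta^+-F_\theta^-)=0\quad\text{on }(0,\infty).\tag{A.5}$$

The function $F^\pm_\theta$ is holomorphic off the ray $\{-se^{\mp\mathrm i\theta}:s\ge1/\kappa_+\}$. Because $0<\theta<\pi$, these finitely many closed rays are pairwise disjoint. Their complement is star-shaped, so (A.5) holds throughout it.

Identity (A.5) expresses each function through the others, which are holomorphic near its ray. Each $F_\theta^\pm$ therefore extends to an entire function.

Now take a point on the ray of $F^\pm_\theta$ with $s>1/\kappa_-$. There every base $1+\kappa\tau e^{\pm\mathrm i\theta}$ equals $1-\kappa s<0$. The limits of the integrand from the two sides of the ray differ by the factor $e^{2\pi\mathrm in\nu}=e^{2\pi\mathrm i\alpha}$. This factor is the same for all triples and is not one. The two limits of the entire function $F_\theta^\pm$ agree, so both are zero. Thus $F_\theta^\pm$ vanishes on a half-line, and hence identically.

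*Step 4: reassembly.* We claim that $\int\mathbf 1_A(\rho_{12})(G^+-G^-)W\,d\lambda_\alpha=0$ for almost every $\alpha$. For irrational $\alpha$ this follows from Step 3. For rational $\alpha$, $\nu$ is rational and the indicator vanishes.

Multiplying by $\epsilon^\alpha$ and integrating gives

$$\int\mathbf 1_A(\rho_{12})\,p_\eta(a,b)\,d\mu=0$$

for all $a$ in a nonempty open subset of $\mathcal O$. By Lemma 1(ii), the left side is real analytic in $a$ on the connected set $\mathcal O$. It therefore vanishes on $\mathcal O$, and $b$ was arbitrary. ∎

### Proof of Theorem 1

Let $\Pi$ and $\Pi'$ be the two latent laws, with $\Pi$ satisfying Assumption 2(ii). Enlarge $\mathcal K$ so that it serves for both.

*Step 1: a null measure on $\mathcal K$ with $R$ fixed is zero.* Let $B$ be a Brownian bridge with correlation matrix $R$, and put

$$\Phi(a,y)=P\{\max_s(B(s)+sy)<a\}.$$

Each coordinate of the maximum is atomless and Lipschitz in $y$, so $\Phi$ is continuous. Let $\varphi_\eta$ be the $\mathcal N(m,\Sigma)$ density. Conditioning on $Y$ shows that a null measure $\mu$ satisfies

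$$\int\Phi(a/\sigma,y/\sigma)\,\varphi_\eta(y)\,d\mu=0\qquad(a\in\mathcal O,\ y\in\mathbb R^N),\tag{A.6}$$

where division is coordinatewise.

Fix $y$ and expand $\varphi_\eta(\epsilon y)=\sum_k\epsilon^kc_k(\eta)$, uniformly on $\mathcal K$. Let $M_k$ be the $\sigma$-marginal of $c_k\mu$, and suppose that $M_k$ is the first nonzero one. Use (A.6) at $\epsilon y$, divide by $\epsilon^k$, and let $\epsilon\to0$. We obtain $\int\Phi(a/\sigma,0)\,dM_k=0$ for all $a$.

In logarithmic coordinates, this says that the convolution of $M_k$ with a probability law vanishes. The Fourier transform of $M_k$ in these coordinates is thus zero near the origin. It is entire by compact support, so $M_k=0$, a contradiction. Hence every $M_k$ vanishes.

It follows that $\int g(\sigma)\varphi_\eta(y)\,d\mu=0$ for all $y$ and all bounded Borel $g$. Take the Fourier transform in $y$ at frequency $u$. As $R$ is fixed, the factor $e^{-u^\top\Sigma u/2}$ depends only on $\sigma$ and can be absorbed into $g$. Thus $\int g(\sigma)e^{\mathrm iu^\top m}d\mu=0$ for all $g$ and $u$, and $\mu=0$.

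*Step 2: the exceptional atoms agree.* Fix $t,i,j$. The difference $\Pi_t-\Pi'_t$ of the day-$t$ marginals is null. By Lemma 2 and subtraction, so is its restriction to $\{\rho_{ij}\in\mathcal E\}$. Null measures have total mass zero. Hence if $\Pi_t$ gives this set no mass, neither does $\Pi_t'$.

Otherwise, let $\rho^*$ be the single exceptional atom under $\Pi_t$, with exponent $\nu^*$. Lemma 1(iii) gives

$$\int_{\rho_{ij}\in\mathcal E}\epsilon^{-\nu^*}P_\eta(U_i<\epsilon,U_j<\epsilon)\,d\Pi'_t=\int_{\rho_{ij}=\rho^*}\epsilon^{-\nu^*}P_\eta(U_i<\epsilon,U_j<\epsilon)\,d\Pi_t\le K.$$

Where $\rho_{ij}>\rho^*$ we have $\nu<\nu^*$, and the integrand tends to infinity. By Fatou's lemma, $\Pi_t'$ has no exceptional atom above $\rho^*$.

Next replace $X_j$ by $-X_j$. Its high is $-L_j$, which is observed, and $\mathcal E=-\mathcal E$. The same argument then excludes exceptional atoms below $\rho^*$.

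Both day-$t$ laws are therefore carried by a Borel set $\mathcal K_t\subset\mathcal K$ on which each correlation takes at most one value in $\mathcal E$.

*Step 3: a null measure $\mu$ on $\mathcal K_t$ is zero.* By Lemma 2, and by subtraction for the one exceptional value, $\mathbf 1_A(\rho_{ij})\mu$ is null for every Borel $A$. Repeating this over all pairs shows that $\prod_{i<j}\mathbf 1_{A_{ij}}(\rho_{ij})\mu$ is null. By the $\pi$–$\lambda$ theorem, $\mathbf 1_A(R)\mu$ is null for every Borel set $A$ of correlation matrices.

Disintegrate $\mu$ with respect to $R$, using the $R$-marginal of $|\mu|$. Testing on a countable generating algebra of events shows that almost every conditional signed measure is null. These measures vanish by Step 1, so $\mu=0$.

*Step 4: several days.* Put $\mu=\Pi-\Pi'$. For one-day events $E_t$ determined by $(U,Y)$, Assumption 1 gives $\int\prod_tP_{\eta_t}(E_t)\,d\mu=0$. The $\eta_1$-marginal of $\prod_{t\ge2}P_{\eta_t}(E_t)\mu$ is thus null, and it vanishes by Step 3.

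We may therefore replace $P_{\eta_1}(E_1)$ by any Borel indicator of $\eta_1$. Repeating the argument for days $2,\dots,T$ shows that $\mu$ vanishes on all rectangles. Hence $\Pi=\Pi'$. ∎

### Proof of Lemma 3

Take $(i,j)=(1,2)$ and put $\ell=1/(e^u-1)$. Up to a null set, $\{S_{12}>u\}$ is the event $\{Y<0,\ U<-\ell Y\}$ for this pair. By (6), the density of $-Y$ on this event is $p_\eta(\ell y,(1+\ell)y)$, $y>0$. The starting and ending points lie on the same ray of the wedge.

Write $z_\eta(y)=\mathsf re^{\mathrm i\varphi}$, so that $y_1=\sigma_1\mathsf r\sin(\theta-\varphi)$ and $y_2=\sigma_2\mathsf r\sin\varphi$. Insert (A.1), substitute $v=\ell(1+\ell)\mathsf r^2$, and use

$$\ell(1+\ell)=\frac1{4\sinh^2(u/2)},\qquad \frac{\ell^2+(1+\ell)^2}{2\ell(1+\ell)}=\cosh u.$$

For $k\in\mathbb R^2$ and $k_+=k_1+k_2$, this gives

$$\begin{aligned}&\mathbb E_\eta\big[|Y_1|^{\mathrm ik_1}|Y_2|^{\mathrm ik_2};\ S_{12}>u\big]\\&\quad=\tfrac12\sigma_1^{\mathrm ik_1}\sigma_2^{\mathrm ik_2}\big(2\sinh\tfrac u2\big)^{2+\mathrm ik_+}\int_0^\infty v^{\mathrm ik_+/2}e^{-v\cosh u}\sum_{n\ge1}A_n(\theta,k)I_{n\nu}(v)\,dv,\end{aligned}\tag{A.7}$$

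where

$$A_n(\theta,k)=\frac2\theta\int_0^\theta\{\sin(\theta-\varphi)\}^{\mathrm ik_1}(\sin\varphi)^{\mathrm ik_2}\sin^2(n\nu\varphi)\,d\varphi.$$

We have $|A_n|\le1$ and $A_n(\theta,0)=1$. By (A.2), the sum and integral in (A.7) converge absolutely, with a bound that is uniform in $\nu>1$. At $k=0$ we obtain

$$P_\eta(S_{12}>u)=\frac{2\sinh^2(u/2)}{\sinh u}\sum_{n\ge1}e^{-n\nu u}=\frac{\tanh(u/2)}{e^{\nu u}-1}.$$

Letting $u\downarrow0$ gives $\theta/2\pi$. By Tonelli's theorem, the left side of (8) equals $\int_0^\infty u^{k-1}(e^{\nu u}-1)^{-1}du=(k-1)!\,\zeta(k)\nu^{-k}$. ∎

### Proof of Theorem 2

By Step 4 of the proof of Theorem 1, it suffices to show that a null measure $\mu$ on $(\sigma_1,\sigma_2,\nu)$ vanishes. Let $\mu_k$ be the $\nu$-marginal of $\sigma_1^{\mathrm ik_1}\sigma_2^{\mathrm ik_2}\mu$.

Integrate (A.7) against $\mu$. Uniqueness of the Laplace transform, in the variable $\cosh u$, gives $\sum_n\int A_nI_{n\nu}(v)\,d\mu_k=0$ for almost every $v$. By (A.2),

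$$\sum_{n\ge1}\int A_n(\theta,k)\,e^{-n\nu u}\,d\mu_k=0\qquad(u>0).$$

By Laplace uniqueness again, the images of the measures $A_n\mu_k$ under $\nu\mapsto n\nu$ sum to zero.

For each $\theta$, the function $A_1(\theta,\cdot)$ is the characteristic function of a law with exponential moments. It is therefore real analytic and nonzero almost everywhere. By Fubini's theorem, for almost every $k$ we have $A_1(\theta,k)\ne0$ for $|\mu|$-almost every $\theta$.

Fix such a $k$ and suppose that $\mu_k\ne0$. Let $\nu_0\ge1$ be the smallest point of its support. Only $n=1$ contributes to the above sum of measures on $[\nu_0,2\nu_0)$. Hence $\mu_k$ vanishes on that interval, a contradiction.

So $\mu_k=0$ for almost every $k$. Continuity in $k$ and Fourier uniqueness in $(\log\sigma_1,\log\sigma_2)$ give $\mu=0$. ∎

### Proof of Theorem 3

Condition on all latent states, and put $e_t=y_t-x_t$. These vectors are centered, and the pairs $(e_t,D_t)$ are independent across days.

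We first compute $\mathbb Ee_{it}e_{jt}$. Harvey, Ruiz and Shephard (1994) give it in series form. Represent the standardized returns as $\mathsf r\cos\varphi$ and $\mathsf r\cos(\varphi-\beta)$, where $\beta=\pi-\theta$, $\varphi$ is uniform and $\mathsf r^2$ is an independent $\chi^2_2$ variable. We have $\operatorname{Var}(\log\mathsf r)=\pi^2/24$ and $\log|2\cos\varphi|=\sum_{k\ge1}(-1)^{k-1}k^{-1}\cos2k\varphi$. Therefore

$$\mathbb Ee_{it}e_{jt}=\frac{\pi^2}{24}+\frac12\sum_{k\ge1}\frac{\cos2k\beta}{k^2}=\frac12\Big(\theta-\frac\pi2\Big)^2.$$

For $i=j$ this equals $\pi^2/8=D_{ii,t}$. For $i\ne j$, Lemma 3 with $k=2$ gives $\mathbb ED_{ij,t}=\pi^2/8+\theta^2/2-\pi\theta/2$, which is the same quantity. This proves (9).

Each entry of $\hat\Gamma(h)-\tilde\Gamma(h)$ is the sum of the time averages of

$$x_{i,t+h}e_{jt},\qquad e_{i,t+h}x_{jt},\qquad e_{i,t+h}e_{jt}-\mathbf 1\{h=0\}D_{ij,t},$$

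minus $\bar x_i\bar e_j+\bar e_i\bar x_j+\bar e_i\bar e_j$. For $h\ge1$, split the third sum according to the parity of $\lfloor t/h\rfloor$. Each resulting sum, and each sum $T\bar e_i$, then has independent centered terms $Z_t$.

Put $q=\log(NT)$. The variables $e_{it}$ have exponential tails. Also $|D_{ij,t}|\le K\{1+\max(S_{ij,t},0)^2\}$, and $P(S_{ij,t}>u)\le e^{-u}$ by (7). By Assumption 3, on a latent event of probability arbitrarily close to one, all these sums satisfy

$$\sum_t\mathbb EZ_t^2\le KT,\qquad \|Z_t\|_{L^q}\le Kq^2.$$

Chebyshev's inequality gives the entrywise claim, since $\max_i|\bar x_i|=O_P(1)$.

For independent centered variables and $q\ge2$, the Rosenthal inequality of Pinelis (1994) states that

$$\Big\|\sum_tZ_t\Big\|_{L^q}\le K\Big\{\sqrt q\Big(\sum_t\mathbb EZ_t^2\Big)^{1/2}+q\,\big\|\max_t|Z_t|\big\|_{L^q}\Big\}.$$

Here the right side is at most $K(\sqrt{qT}+q^3T^{1/q})\le K\sqrt{qT}$, because $T^{1/q}\le e$ and $q^5=O(T)$. Maximizing over $O(N^2T)$ sums multiplies the $L^q$ bound by a constant. Markov's inequality gives the uniform claim. ∎

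### Proof of Theorem 4

Primes denote the fitted model. The true model belongs to $\mathcal P$, so Theorem 3 and the triangle inequality give

$$\delta:=\max_{0\le h\le\bar h+p}\|\Gamma(h)-\Gamma'(h)\|_{\max}+1/N=O_P(\delta_{NT}).$$

The rest of the proof is deterministic.

*The two components.* Let $P$ and $P'$ be the orthogonal projections on the column spaces of $\Lambda$ and $\Lambda'$. Their entries are at most $K/N$ in absolute value. The matrix $\Delta=\Gamma_\chi(h)-\Gamma'_\chi(h)$ satisfies $(I-P)\Delta(I-P')=0$, so

$$\Delta=P\Delta+\Delta P'-P\Delta P'.$$

On the right, insert $\Delta=\{\Gamma(h)-\Gamma'(h)\}-\{\Gamma_\xi(h)-\Gamma'_\xi(h)\}$. The first bracket has entries at most $\delta$. The second has bounded absolute row and column sums, by Assumption 4. Hence $\|\Delta\|_{\max}\le K\delta$. The same bound follows for $\Gamma_\xi(h)-\Gamma_\xi'(h)$, for all $h\le\bar h+p$.

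*Idiosyncratic responses.* Let $G$ be the covariance matrix of $\xi_t^-=(\xi_{t-1},\dots,\xi_{t-p})$. Put $g_h=\operatorname{Cov}(\xi_{t+h},\xi_t^-)$ and $B=(B^{(1)},\dots,B^{(p)})$. Then

$$\Psi_\xi^{(h)}\Omega=\Gamma_\xi(h)-g_hB^\top,\qquad GB^\top=g_0^\top,\qquad g_h=F_hG.$$

The $s$th block of the forecast coefficient $F_h$ is $\sum_{k=0}^{\min(h,p-s)}\Psi_\xi^{(h-k)}B^{(s+k)}$, so $\|F_h\|_\infty\le K$. The difference of the matrices $\Psi_\xi^{(h)}\Omega$ in the two models equals

$$\Gamma_\xi(h)-\Gamma'_\xi(h)-(g_h-g_h')B'^\top-F_h\big\{(g_0-g_0')^\top-(G-G')B'^\top\big\}.$$

Its entries are at most $K\delta$ for $h\le\bar h$. The case $h=0$ controls $\Omega-\Omega'$, so $|\psi_{ij}(h)-\psi_{ij}'(h)|\le K\delta$ for $h\le\bar h$. In both models, $\sum_j|\psi_{ij}(h)|\le K\varrho^h$ for all $h$. Factoring differences of squares gives

$$\sum_j|A^H_{ij}-A'^H_{ij}|\le K\delta,\qquad \sum_j|A^d_{ij}-A'^d_{ij}|\le K(\bar h\delta+\varrho^{\bar h}).$$

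*Common responses.* We have $M_i^d=(2\pi)^{-1}\int_d\sum_{h\in\mathbb Z}\Gamma_\chi(h)_{ii}e^{-\mathrm ih\omega}d\omega$. Hence $|M_i^d-M_i'^d|\le K(\bar h\delta+\varrho^{\bar h})$.

The quantity $M_i^H$ is the residual variance in the regression of $\chi_{i,t+H}$ on $f_t,\dots,f_{t-p+1}$. Put $J=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$, so that $J\chi_t=f_t$ and $\|J\|_\infty\le K$. The covariance matrix of $(\chi_{i,t+H},J\chi_t,\dots,J\chi_{t-p+1})$ has fixed dimension. It changes by at most $K\delta$ when $\chi$ is replaced by $\chi'$.

For small $\delta$, the covariance of the regressors stays uniformly positive definite. In particular $J\Lambda'$ is invertible, so the new residual variance is $M_i'^H$. Thus $|M_i^H-M_i'^H|\le K\delta$. For $\delta$ bounded away from zero this bound is trivial.

Finally, every denominator in (3) is at least $\Omega_{ii}\ge1/K_0$, in both models and also for $H=\infty$. Since $\bar h=O(\log T)$ and $\varrho^{\bar h}\le1/T$, both assertions follow. ∎
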